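# A Direct-Sum Theorem for Nonconvex–Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive lower bounds for nonconvex–concave minimax optimization from lower bounds for convex optimization, using the convex problem as a black box. The objective is $L$-smooth, with dual radius $D_Y$ and initial value-function gap $\Delta$. The goal is a Moreau-envelope gradient of expected norm at most a small $\varepsilon$.

In our main model, values and primal gradients are exact, and each round contains a fixed number of queries. Dual gradients carry additive noise from any family of laws closed under linear contractions. In unrestricted dimension, every randomized algorithm then needs $\Omega(L\Delta\varepsilon^{-2})$ times as many rounds as it takes to reduce the gap of a smooth convex function from $4\delta$ to $\delta\asymp\varepsilon^2/L$. The converse holds, up to constant changes of the parameters and a start-up term, when the dual constraint is inactive and exact primal proximal steps are allowed. The lower bound holds in that setting too.

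A second reduction treats same-sample oracles, for convex instances with Lipschitz constant $O(\delta/D_Y)$. It adds only logarithmically many dual coordinates. It gives an $\Omega(\varepsilon^{-2-2q/(q-1)})$ lower bound for noise with a bounded $q$th moment, $1<q\le2$, even when variance reduction is allowed. It also gives an $\Omega(p\,\varepsilon^{-6})$ lower bound for two-point zeroth-order methods whenever the dual dimension $p$ is at least logarithmic.

**Keywords:** nonconvex–concave minimax optimization, direct sum, oracle complexity, randomized algorithms, variance reduction

## 1 Introduction

Robust and adversarial learning lead to problems of the form
$$\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x):=\max_{y\in Y}F(x,y),$$
where $Y\subseteq\mathbb R^p$ is compact and convex and $F$ is smooth. We consider the nonconvex–concave (NC–C) case, in which $F$ is concave in $y$. Our lower bounds also apply to the nonconvex–strongly-concave (NC–SC) case.

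The known NC–C rates follow a pattern. Put $\delta=\varepsilon^2/L$. The deterministic rate $L^2D_Y\Delta\varepsilon^{-3}$ is $L\Delta\varepsilon^{-2}$ times $\sqrt{LD_Y^2/\delta}$. The stochastic rate $L^3D_Y^2\Delta\sigma^2\varepsilon^{-6}$ is $L\Delta\varepsilon^{-2}$ times $\sigma^2D_Y^2/\delta^2$. In both cases the second factor is the cost of one convex problem at accuracy $\delta$.

Song and Xu [1] showed that the stochastic rate survives variance reduction for zero-respecting algorithms. They asked whether the barrier belongs to the problem or to that class of algorithms.

Our goal is to prove the pattern itself. We construct minimax objectives on which any algorithm must solve $\Omega(L\Delta\varepsilon^{-2})$ separate convex problems, one after another. The proof uses only the fact that the convex problems are hard. They need not be quadratic or have a zero-chain structure, and their complexity need not be known.

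### 1.1 Related work

**Nonconvex optimization.** Carmon et al. [2] proved the $\varepsilon^{-2}$ lower bound for smooth minimization. Arjevani et al. [3] proved the stochastic bounds $\varepsilon^{-4}$ and $\varepsilon^{-3}$. Both hide directions in high dimension, a device used earlier by Nemirovski [4] and used here as well.

**Nonconvex–concave minimax optimization.** Wu, Gu and Yang [5] proved the lower bounds $\varepsilon^{-3}$ and $\varepsilon^{-6}$ for zero-respecting algorithms. Pan, Zheng and Li [6] also obtained the deterministic rate. Randomized algorithms for finite sums are treated in [7].

The closest work is [1], which proves the $\varepsilon^{-6}$ bound under mean-square smoothness. We take from it the product weights of Section 3 and their derivative estimates.

Upper bounds based on proximal subproblems appear in [8, 9, 10], and single-loop stochastic methods in [11]. Our converse follows the proximal approach, with a potential function modeled on [12].

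**Nonconvex–strongly-concave minimax optimization.** Li et al. [13] and Zhang et al. [14] obtained the factor $\sqrt\kappa$ by placing concave chains between the links of a nonconvex chain. Sharp stochastic bounds appear in [15], and a gated construction for Hessian oracles in [16]. These proofs use specific inner problems. We know of no earlier reduction that accepts an arbitrary one.

**Convex optimization and direct sums.** The convex rates in our corollaries are classical [4, 17–21]. We include short proofs in the exact form required. Direct-sum theorems for query complexity, such as [22], concern instances that are queried separately. Here one query evaluates a single smooth function that contains all the instances.

### 1.2 Main results and contributions

Let $\mathsf H$ be the number of rounds needed to reduce the gap of a smooth convex function from $4\delta$ to $\delta$. Each round contains $K$ queries.

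(i) **A direct-sum theorem.** For every additive noise model and every $K$, the randomized NC–C complexity is at least of order $L\Delta\varepsilon^{-2}\mathsf H$. A matching upper bound holds when the dual constraint is inactive and exact primal proximal steps are allowed. The two bounds differ by constant changes of the parameters and a start-up term; see Theorem 4.4.

(ii) **A reduction for same-sample oracles.** For convex instances with Lipschitz constant $O(\delta/D_Y)$, the lower bound extends to same-sample access, with or without gradients. The reduction keeps the convex domain, adds logarithmically many dual coordinates, and keeps the noise smooth; see Theorem 5.2.

(iii) **Explicit bounds for all randomized algorithms.** We treat heavy-tailed noise, biased gradients and zeroth-order oracles; see Corollaries 4.6 and 5.3. In particular, the NC–C bound of [1] holds for all randomized algorithms at every fixed batch size. The deterministic lower bound that [1] assumes is not needed as a hypothesis.

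**Table 1.** Selected NC–C round complexities. ZR means zero-respecting. Entries marked $\Theta$ refer to the setting of Theorem 4.4.

| Oracle | Algorithms | Complexity | Reference |
|---|---|---|---|
| Exact | ZR | $\Omega(\varepsilon^{-3})$ | [5] |
| Bounded variance | ZR | $\Omega(\varepsilon^{-6})$ | [5] |
| Mean-square smooth | ZR | $\Omega(\varepsilon^{-6})$ | [1] |
| Any additive noise model | All | $\Theta(\varepsilon^{-2}\mathsf H)$ | Theorem 4.4 |
| Bounded $q$th moment | All | $\Theta(\varepsilon^{-3}+K^{-1}\varepsilon^{-2-2q/(q-1)})$ | Corollary 4.6 |
| Same sample, smooth in $q$th mean | All | $\Omega(\varepsilon^{-3}+\varepsilon^{-2-2q/(q-1)})$ | Corollary 5.3 |
| $K$ same-sample values | All | $\Omega(pK^{-1}\varepsilon^{-6})$ | Corollary 5.3 |
| One noisy value | All | $\Omega(p^2\varepsilon^{-6})$ | Corollary 5.3 |

**Notation and assumptions.** Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $f^*$ denotes the minimum of $f$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Throughout,
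$$0<\varepsilon\le c_0\min\{\sqrt{L\Delta},\,LD_Y\}\tag{1.1}$$
for a sufficiently small universal $c_0$.

**Organization.** Section 2 gives the definitions. Section 3 builds the common hard instance. Section 4 proves the direct-sum theorem, Section 5 treats same-sample oracles, and Section 6 concludes.

## 2 Problem setup and oracle complexity

### 2.1 Problem classes and stationarity

**Definition 2.1 (Minimax classes).** The class $\mathcal F(L,\Delta,D_Y)$ consists of the $L$-smooth functions $F:\mathbb R^n\times Y\to\mathbb R$ that are concave in $y$ and satisfy $\Phi(0)-\inf\Phi\le\Delta$. Here $Y\ni0$ is compact and convex, with $\max_{y\in Y}\|y\|\le D_Y$.

In the subclass $\mathcal F^\circ(L,\Delta,D_Y)$ the dual constraint is *inactive*, in the following sense:

- $Y$ is the ball of radius $D_Y$;
- $F$ is defined, $L$-smooth and concave in $y$ on all of $\mathbb R^n\times\mathbb R^p$, and may be queried anywhere;
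- $\Phi(x)=\max_{y\in\mathbb R^p}F(x,y)$ for every $x$.

Lower bounds for $\mathcal F^\circ$ therefore hold for $\mathcal F$.

**Definition 2.2 (Optimization stationarity).** Let $\widetilde\Phi(x):=\min_{x'}\{\Phi(x')+L\|x'-x\|^2\}$, with minimizer $x^+$. Set
$$S_{\rm OS}(x):=\|\nabla\widetilde\Phi(x)\|=2L\|x-x^+\|.$$
A random output $\widehat x$ is $\varepsilon$-stationary if $\mathbb E S_{\rm OS}(\widehat x)\le\varepsilon$.

**Definition 2.3 (Convex class).** The class $\mathcal C_d(\ell,r,\delta)$ consists of the convex $\ell$-smooth functions $f:\mathbb R^d\to\mathbb R$ that satisfy $f(0)=0$ and $f^*\ge-4\delta$ and have a minimizer of norm at most $r$.

### 2.2 Oracle models

**Definition 2.4 (Additive noise).** A *noise model* $\mathcal N$ is a nonempty family of probability laws on Euclidean spaces. It must be closed under linear maps of norm at most one between such spaces.

A convex oracle answers a query $v$ with $f(v)$ and $\nabla f(v)+\zeta$. A minimax oracle answers a query $(x,y)$ with $F(x,y)$, $\nabla_xF(x,y)$ and $\nabla_yF(x,y)+\zeta$. The law of $\zeta$ belongs to $\mathcal N$ and may depend measurably on the point. Different queries use independent draws.

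A minimax query may instead be *proximal*. The algorithm supplies $(u,y)$, and the oracle returns
$$x(u,y):=\arg\min_x\{F(x,y)+L\|x-u\|^2\}$$
together with its answer at $(x(u,y),y)$.

The noise need not be unbiased or have any moments. Exact values are also provided in [1].

**Definition 2.5 (Same-sample access).** The objective is the mean of a random $C^1$ function. Each round draws one fresh sample and returns its values at all points queried in that round. An *access rule* specifies whether sample gradients are also returned, and whether exact values of the mean are also returned.

### 2.3 Algorithm class and complexity

Fix $K\ge1$. In each round, an algorithm chooses at most $K$ queries as an arbitrary measurable function of its randomness and the earlier answers. It knows the class and the dimensions. An *instance* is an objective together with an oracle.

**Definition 2.6 (Complexities).** A query $v$ *hits* $f$ if $f(v)\le f^*+\delta$. For a class $\mathcal C$ of convex instances, $\mathsf H(\mathcal C)$ is the least $N$ such that some algorithm hits every instance within $N$ rounds with probability at least $1/2$. For a given noise model, put
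$$\mathsf H(\ell,r,\delta):=\sup_d\mathsf H(\mathcal C_d(\ell,r,\delta)).$$
Similarly, $\mathsf N(L,\Delta,D_Y,\varepsilon)$ is the supremum over dimensions of the least number of rounds that guarantees $\varepsilon$-stationarity on $\mathcal F^\circ(L,\Delta,D_Y)$. These quantities may be infinite.

The dimension of our hard instances depends on $K$. This is unavoidable with exact values, since a batch larger than the dimension recovers the gradient by finite differences.

## 3 Common hard-instance framework

We turn $T$ uniformly close convex functions into one NC–C objective. We then locate its stationary points and bound the time needed to reach them. Until Section 3.4 we use units in which $\ell=\delta=1$.

### 3.1 A product-weighted relay

**Definition 3.1 (Cluster).** Convex functions $E_1,\dots,E_T$ on a closed convex set $Z$ form an *$A$-cluster* if, for every $i$:

- $E_i$ is $A$-smooth and attains its minimum;
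- $|E_i-E_1|\le A$ and $\|\nabla E_i-\nabla E_1\|\le A$ on $Z$;
- $\|\nabla E_i\|\le A$ wherever $E_i\le E_i^*+\frac12$.

Fix a nondecreasing $C^\infty$ function $S$ that vanishes on $(-\infty,0]$ and satisfies $S(t)+S(1-t)=1$. Define
$$\theta(t):=\int_{-\infty}^tS,\qquad \omega(x):=1-S(4\|x\|-1),\qquad \vartheta(t):=\tfrac12(\tfrac12-t)_+^2 .$$
Then $(t-\frac12)_+\le\theta(t)\le t_+$, and $\theta(t)=t-\frac12$ for $t\ge1$. The bump $\omega$ equals one for $\|x\|\le\frac14$ and zero for $\|x\|\ge\frac12$. Its first two derivatives are bounded independently of the dimension.

Write $x=(x_1,\dots,x_T)\in(\mathbb R^m)^T$ and fix unit vectors $w_1,\dots,w_T\in\mathbb R^m$. Let $x_i^\perp$ be the component of $x_i$ orthogonal to $w_i$. For constants $\Lambda,\tau>0$, set
$$\chi_i:=\langle w_i,x_i\rangle-\sqrt{\tau^2+\|x_i^\perp\|^2},\qquad \psi_i:=\tfrac12\|x_i\|^2-\tau\,\theta(\chi_i/\tau),$$
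$$g_i:=\omega(x_i-w_i),\qquad W_i:=(1-g_i)\prod_{l<i}g_l,\qquad k_i:=1+\omega(x_i)\langle w_i,x_i\rangle .$$
With $\Gamma_i(y):=\vartheta(E_i(y)-E_i^*)$, the *relay* of the cluster is
$$F(x,y):=\Lambda\sum_{i=1}^T\psi_i-E_1(y)-\sum_{i=1}^TW_i\,\bigl[E_i(y)-E_1(y)+k_i\Gamma_i(y)\bigr].\tag{3.1}$$

Each $\psi_i$ has a shallow well at $0$ and a deep well at $w_i$. The weights select the first block $j$ that is not in its deep well, and the dual player then faces $E_j$. The term $k_j\Gamma_j$ pushes $x_j$ toward $w_j$, but only when $y$ nearly minimizes $E_j$. This term depends on $E_j$ only through its values, which is why $E_j$ can be arbitrary.

Let $\operatorname{Cone}(w):=\{u\ne0:\langle w,u\rangle\ge\|u\|/2\}$.

**Lemma 3.2 (Properties of the relay).** There are constants $\Lambda,C_*\ge1$ and $0<\tau\le1/32$, depending only on $A$, with the following properties.

(i) **Smoothness and concavity.** $F$ is $C_*$-smooth and concave in $y$. If every $E_i$ is $\mu$-strongly convex, then $F$ is $\mu/4$-strongly concave in $y$.

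(ii) **Initial gap.** The function $\Phi:=\sup_{y\in Z}F(\cdot,y)$ satisfies $\Phi(0)-\inf\Phi\le C_*T$.

(iii) **Gradient barrier.** If $y$ maximizes $F(x,\cdot)$ and $\|\nabla_xF(x,y)\|\le\tau$, then $\|x_i-w_i\|\le1/16$ for all $i$.

(iv) **Hiding.** Near any $x_i\notin\operatorname{Cone}(w_i)$, we have $\psi_i=\frac12\|x_i\|^2$ and $g_i=0$.

Appendix A contains the proof.

### 3.2 From the gradient barrier to optimization stationarity

**Lemma 3.3 (Moreau-envelope barrier).** Suppose that a compact convex set $Y\subseteq Z$ contains a maximizer of $F(x,\cdot)$ for every $x$. If $L\ge C_*$ and $x_T\notin\operatorname{Cone}(w_T)$, then $S_{\rm OS}(x)>\tau$.

**Proof.** The function $F(x',y)+L\|x'-x\|^2$ is strongly convex in $x'$ and concave in $y$. It therefore has a saddle point $(x^+,y^+)$ on $(\mathbb R^m)^T\times Y$. Then $y^+$ maximizes $F(x^+,\cdot)$, and $\nabla_xF(x^+,y^+)=2L(x-x^+)$.

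If $S_{\rm OS}(x)\le\tau$, Lemma 3.2(iii) gives $\|x_T-w_T\|\le1/16+\tau/(2L)\le1/8$. This places $x_T$ in $\operatorname{Cone}(w_T)$. ∎

### 3.3 Sequential progress

An *embedding* of a convex class $\mathcal C$ takes instances $f_1,\dots,f_T\in\mathcal C$ and independent random *addresses* $U_1,\dots,U_T$. It produces a cluster and an oracle for its relay. It also specifies maps $v_i$ from $Z$ to the domain of $f_i$, and sets $Z_i\subseteq Z$. Both $v_i$ and $Z_i$ are determined by $U_i$.

The *stage-$j$ oracle* is obtained by three substitutions in the construction:

- $f_i=0$, without noise, for $i>j$;
- $\psi_i=\frac12\|x_i\|^2$ and $g_i=0$ for $i\ge j$;
- $\Gamma_j=0$.

Then $W_i=0$ for $i>j$, and $w_j,\dots,w_T$ no longer appear. We call the embedding *sequential* if the following conditions hold.

(a) $\Pr(y\in Z_i)\le2Te^{-m/8}$ for every fixed $y$ and $i$.

(b) One round of the stage-$j$ oracle can be simulated with one round of queries to $f_j$ at the points $v_j(y)$. The simulator knows $w_{<j}$, $U_{\le j}$ and the instances $f_{<j}$.

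(c) The true oracle and the stage-$j$ oracle have the same answer law whenever every point $(x,y)$ evaluated by the latter satisfies
$$x_i\notin\operatorname{Cone}(w_i)\ \ (i\ge j),\qquad y\notin Z_i\ \ (i>j),\qquad f_j(v_j(y))>f_j^*+1.$$

**Lemma 3.4 (Progress bound).** Consider a sequential embedding and a positive integer $H\le\mathsf H(\mathcal C)$. Suppose that
$$N\le T(H-1)/4,\qquad m\ge8\ln\bigl(36T^2(NK+1)\bigr).$$
For every algorithm that uses $N$ rounds, there is a choice of $(f_i,U_i,w_i)_{i\le T}$ such that $\Pr(\widehat x_T\notin\operatorname{Cone}(w_T))\ge1/4$.

**Proof.** Draw the $w_i$ independently and uniformly from the sphere. The standard spherical cap bound gives $\Pr(u\in\operatorname{Cone}(w_i))\le e^{-m/8}$ for each fixed $u$. This settles the case $N=0$, so assume $H\ge2$.

*An auxiliary run.* Keep a counter $j$, initially $1$. When the algorithm submits a batch, increase $j$ for as long as some $v_j(y)$ from that batch hits $f_j$. If $j$ reaches $T+1$, stop and call the run *complete*. Otherwise answer the batch with the stage-$j$ oracle.

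Call stage $j$ *short* if the counter passes from $j$ to $j+1$ after at most $H-2$ rounds were answered in stage $j$. This event does not depend on $f_{j+1},\dots,f_T$.

*Choice of the instances.* Suppose $f_1,\dots,f_{j-1}$ have been fixed. Define an algorithm for $\mathcal C$ as follows. It draws $w_{<j}$ and $U_{\le j}$ and simulates the auxiliary run until the counter reaches $j$, without using its own oracle. It then answers each batch by (b). If the simulated budget runs out, it queries the origin.

When stage $j$ is short, this algorithm hits its instance within $H-1$ rounds. Since $H-1<\mathsf H(\mathcal C)$, some $f_j\in\mathcal C$ makes this probability smaller than $1/2$. Fix that instance and continue with $j+1$.

The expected number of short stages is then at most $T/2$. A complete run has at least $3T/4$ short stages, because otherwise it uses more than $T(H-1)/4$ rounds. By Markov's inequality, the run is complete with probability at most $2/3$.

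*Comparison with the true run.* The points evaluated while the counter is at most $i$ are generated without using $w_i$. Those evaluated while it is below $i$ are generated without using $U_i$. The output of an incomplete run is generated without using $w_T$.

Consider the event that the condition in (c) fails in some answered round, or that an incomplete run outputs $\widehat x_T\in\operatorname{Cone}(w_T)$. By (a) and a union bound, its probability is at most
$$T(NK+1)(2T+1)e^{-m/8}\le1/12 .$$
By (c), the true and auxiliary runs can be coupled to agree until the condition first fails. The true run therefore has $\widehat x_T\notin\operatorname{Cone}(w_T)$ with probability at least $1/3-1/12=1/4$. Averaging fixes the $U_i$ and $w_i$. ∎

### 3.4 Scaling

Both embeddings below produce $A$-clusters for one universal $A$, so $C_*$ and $\tau$ are universal. Given $L,\Delta,D_Y,\varepsilon$, set
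$$\ell:=\frac{L}{2C_*},\qquad r:=\frac{D_Y}2,\qquad \delta:=\frac{16\varepsilon^2}{\tau^2\ell},\qquad T:=\Bigl\lfloor\frac{\Delta}{C_*\delta}\Bigr\rfloor,\qquad R:=r\sqrt{\ell/\delta}.\tag{3.2}$$
By (1.1), $T\ge cL\Delta/\varepsilon^2$ and $R^2\ge480$.

Measuring values in units of $\delta$ and lengths in units of $\sqrt{\delta/\ell}$ turns $(\ell,r,\delta)$ into $(1,R,1)$. In the original units, the relay is $L/2$-smooth and has gap at most $\Delta$. The threshold in Lemma 3.3 becomes $\tau\sqrt{\ell\delta}=4\varepsilon$. The conclusion of Lemma 3.4 thus implies
$$\mathbb E S_{\rm OS}(\widehat x)>\varepsilon.\tag{3.3}$$

## 4 The direct-sum theorem

Fix a noise model $\mathcal N$.

### 4.1 Objective and oracle

Let $f_1,\dots,f_T\in\mathcal C_d(1,R,1)$. Write $y=(y_1,\dots,y_T)\in Z:=(\mathbb R^{d'})^T$. Let $U_i$ be a uniformly random $d'\times d$ matrix with orthonormal columns, and put
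$$v_i(y):=U_i^\top y_i,\qquad t_i:=f_i(v_i(y)),\qquad E_i^0:=t_i+\sum_{l\ne i}\theta(t_l-\tfrac12).$$
Thus $E_i^0$ contains $f_i$ unchanged, while every other instance is flattened below a level just above its value at the origin. The flattening changes values by a bounded amount and makes the instance invisible near the origin.

To handle distant queries, we take a smoothed maximum with $Q(y):=B(\|y\|^2-3R^2)$, where $B$ is a universal constant:
$$E_i:=Q+BR^2\Bigl[\theta\Bigl(\frac{E_i^0-Q}{BR^2}\Bigr)+\frac12\Bigr]+\frac{\|y\|^2}{4R^2}.\tag{4.1}$$

The relay has the form $F=\Psi(x,\|y\|^2,t_1,\dots,t_T)$ with $\Psi\in C^1$. Let $\lambda_i:=-\partial\Psi/\partial t_i$. The gradient of $f_i$ enters $\nabla F$ only through the term $-\lambda_iU_i\nabla f_i(v_i(y))$ in block $y_i$.

The oracle takes the largest $J$ with $\lambda_J\ne0$ and replaces $\nabla f_J$ by the noisy gradient from the oracle of $f_J$. All other terms are exact. If there is no such $J$, the whole answer is exact.

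**Lemma 4.1 (Properties of the embedding).**

(i) The functions (4.1) are $1/(4R^2)$-strongly convex and form an $A$-cluster with universal $A$. Every maximizer of $F(x,\cdot)$ has norm at most $2R$.

(ii) The noise of the oracle belongs to $\mathcal N$.

(iii) For large $d'$ the embedding is sequential, even when proximal queries are allowed.

Appendix B contains the proof.

### 4.2 Complexity lower bound

**Proposition 4.2.** With the parameters (3.2),
$$\mathsf N(L,\Delta,D_Y,\varepsilon)\ge T\,\bigl(\mathsf H(\ell,r,\delta)-1\bigr)/4 .$$

**Proof.** Let $H\le\mathsf H(\ell,r,\delta)$ be a positive integer, and choose $d$ with $H\le\mathsf H(\mathcal C_d(\ell,r,\delta))$. Let $N\le T(H-1)/4$. Choose $m$ as in Lemma 3.4, and then $d'$ as in Lemma 4.1.

By Lemmas 3.2 and 4.1, the rescaled relay belongs to $\mathcal F^\circ(L,\Delta,D_Y)$ and its oracle is admissible. By Lemma 3.4 and (3.3), every $N$-round algorithm fails on some such instance. ∎

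### 4.3 The matching upper bound

A solver for $\mathcal C_d(\ell,r,\delta)$ may fail half the time, and it is not told the current gap. Calling it at a random scale deals with both difficulties.

**Lemma 4.3 (Random restarts).** Let $\ell,r,\delta>0$, and let $h$ be convex and $\ell$-smooth with an admissible oracle. Suppose that $h(v_0)$ is known and that every $v$ with $h(v)\le h(v_0)$ lies within distance $r$ of a minimizer. Put $G:=h(v_0)-h^*$ and assume $H:=\mathsf H(\ell,r,\delta)<\infty$.

(i) In $H$ rounds one can find a point with gap $G^+\le G$ and
$$\mathbb EG^+\le G-\tfrac1{16}\sqrt{\delta G}+\tfrac18\delta .$$

(ii) Given $\bar G\ge G$ and $\Delta\ge2\delta$, in $O(H\log^2(2+\bar G/\Delta))$ rounds one can find a point with gap $G^+\le G$ and $\mathbb E(G^+-\Delta)_+\le\Delta/2$.

**Proof.** A *call at level $k\ge0$* runs the $H$-round solver on $v\mapsto2^{-k}(h(v_0+v)-h(v_0))$ and keeps the best point seen, including $v_0$. The scaled noise belongs to $\mathcal N$. If
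$$2^{k+1}\delta<G\le2^{k+2}\delta,\tag{4.2}$$
then the scaled function belongs to $\mathcal C_d(\ell,r,\delta)$. In that case $G^+\le2^k\delta\le G/2$ with probability at least $1/2$.

For (i), choose level $k$ with probability $(1-2^{-1/2})2^{-k/2}$. If $G>2\delta$, the level satisfying (4.2) has probability at least $\frac14\sqrt{\delta/G}$. The expected decrease is then at least $\sqrt{\delta G}/16$. If $G\le2\delta$, the claim follows from $G^+\le G$.

For (ii), let $J=O(\log(2+\bar G/\Delta))$ be the number of levels whose interval in (4.2) meets $(\Delta,\bar G]$. If $J=0$, there is nothing to do. Otherwise, a call at a uniformly chosen such level multiplies the expectation of $(G-\Delta)_+$ by at most $1-1/(4J)$. Repeat $O(J\log(2+\bar G/\Delta))$ times, always starting from the best point. ∎

**Theorem 4.4 (Direct-sum theorem).** There are universal constants $c,c_0,c_1,c_2,c_3,C>0$ such that the following holds. For every noise model, every batch size $K$, and all parameters satisfying (1.1),
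$$\mathsf N(L,\Delta,D_Y,\varepsilon)\ \ge\ c\,\frac{L\Delta}{\varepsilon^2}\;\mathsf H\Bigl(c_1L,\frac{D_Y}2,\frac{c_2\varepsilon^2}{L}\Bigr)$$
and
$$\mathsf N(L,\Delta,D_Y,\varepsilon)\ \le\ C\Bigl[\frac{L\Delta}{\varepsilon^2}+\log^2\Bigl(2+\frac{LD_Y^2}{\Delta}\Bigr)\Bigr]\,\mathsf H\Bigl(3L,4D_Y,\frac{c_3\varepsilon^2}{L}\Bigr).$$
Here $\mathsf N$ refers to $\mathcal F^\circ$ with proximal queries allowed. The lower bound also holds for $\mathcal F$, and without proximal queries.

**Proof.** *Lower bound.* Every noise model contains the zero noise. Since $R^2\ge480$, the exact-oracle bound in Appendix C gives $\mathsf H(\ell,r,\delta)\ge2$. The claim now follows from Proposition 4.2.

*The dual subproblem.* Let $F\in\mathcal F^\circ(L,\Delta,D_Y)$. Define
$$\varphi(u,y):=\min_x\{F(x,y)+L\|x-u\|^2\},\qquad h_u(y):=-\varphi(u,y)+\tfrac L2\operatorname{dist}(y,Y)^2 .$$
The inner problem is $L$-strongly convex. Hence $x(u,y)$ is $1$-Lipschitz in $y$ and $2$-Lipschitz in $u$, and
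$$\nabla_y\varphi=\nabla_yF(x(u,y),y),\qquad \nabla_u\varphi=2L(u-x(u,y)).$$
It follows that $h_u$ is convex and $3L$-smooth, and that proximal queries supply an admissible oracle for it. Also $\varphi(\cdot,y)$ is $6L$-smooth, and the same argument applies to $\widetilde\Phi$.

We have $\varphi(u,\cdot)\le\widetilde\Phi(u)$ on $\mathbb R^p$. By the minimax theorem, equality holds at some point of $Y$. The gap of $h_u$ is therefore
$$G(u,y)=\widetilde\Phi(u)+h_u(y).$$
Since $\varphi(u,\cdot)$ is $2L$-smooth, $G(u,0)\le LD_Y^2$. Every point with gap at most $LD_Y^2$ lies within $\sqrt2D_Y$ of $Y$, and so within $4D_Y$ of a minimizer.

Strong convexity also gives $\frac L2\|u^+-x(u,y)\|^2\le\widetilde\Phi(u)-\varphi(u,y)$. Thus
$$\|\nabla\widetilde\Phi(u)-\nabla_u\varphi(u,y)\|\le3\sqrt{L\,G(u,y)}.\tag{4.3}$$

*The algorithm.* Now set $\delta:=\varepsilon^2/(72^2L)$, $\beta:=\sqrt{\delta/L}/144$ and $H:=\mathsf H(3L,4D_Y,\delta)$. We may assume that $H$ is finite. Starting from $u=0$ and $y=0$, use Lemma 4.3(ii) to obtain $\mathbb EG\le3\Delta/2$. Then repeat the following steps $M$ times.

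1. Apply Lemma 4.3(i) to $h_u$, starting from $y$, to obtain $y'$.
2. Replace $u$ by $u+\beta a$, where $a$ is a unit vector with $\langle\nabla_u\varphi(u,y'),a\rangle=-\|\nabla_u\varphi(u,y')\|$.
3. Let $y$ be the better of $y'$ and $0$ for the new function $h_u$.

Step 3 maintains $G\le LD_Y^2$, so Lemma 4.3 applies every time. Each iteration uses at most $H+2$ rounds. The output is the starting center of a uniformly chosen iteration.

*Analysis.* The potential $\mathcal P(u,y):=\widetilde\Phi(u)+G(u,y)$ is $18L$-smooth in $u$ and is at least $\inf\Phi$. Let $G$ be the gap at the start of an iteration. Since $G(u,y')\le G$, inequality (4.3) gives
$$\langle\nabla_u\mathcal P(u,y'),a\rangle=\langle\nabla_u\varphi,a\rangle+2\langle\nabla\widetilde\Phi-\nabla_u\varphi,a\rangle\le-S_{\rm OS}(u)+9\sqrt{LG}.$$
Step 3 cannot increase $\mathcal P$. The expected change of $\mathcal P$ in one iteration is therefore at most
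$$-\tfrac1{16}\sqrt{\delta G}+\tfrac18\delta-\beta S_{\rm OS}(u)+9\beta\sqrt{LG}+9L\beta^2\le-\beta S_{\rm OS}(u)+\tfrac14\delta .$$
Summing over the iterations gives $\mathbb ES_{\rm OS}(\widehat x)\le3\Delta/(\beta M)+\varepsilon/2$. So $M=O(L\Delta/\varepsilon^2)$ suffices. ∎

The promise $f^*\ge-4\delta$ has little effect on the convex complexity. Let $\mathsf H_0$ be the usual complexity, defined without it. Apply Lemma 4.3(ii) to $f+\frac\ell2(\|\cdot\|-r)_+^2$ with $\Delta=\delta/2$, and then use Markov's inequality. This gives
$$\mathsf H(\ell,r,\delta)\le\mathsf H_0(\ell,r,\delta)\le C\log^2(2+\ell r^2/\delta)\,\mathsf H(2\ell,3r,\delta/4).$$
Every dimension-free lower bound for smooth convex minimization in these models thus transfers to NC–C optimization, with at most a squared logarithmic loss.

### 4.4 Heavy-tailed and biased gradients

For $1<q\le2$, consider the noise model defined by $\|\mathbb E\zeta\|\le b$ and $\mathbb E\|\zeta-\mathbb E\zeta\|^q\le\sigma^q$. A subscript $q$ allows constants to depend on $q$.

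**Lemma 4.5 (Convex complexity).** Let $\ell r^2\ge480\delta$. If $b\le\delta/(8r)$, then
$$\mathsf H(\ell,r,\delta)=\Theta_q\Bigl(\sqrt{\ell r^2/\delta}+K^{-1}(\sigma r/\delta)^{q/(q-1)}\Bigr).$$
If $b\ge8\delta/r$, then $\mathsf H(\ell,r,\delta)=\infty$.

Appendix C contains the proof. Substituting into Theorem 4.4 gives the following.

**Corollary 4.6.** Assume (1.1).

(i) If $b\le c\,\varepsilon^2/(LD_Y)$, then
$$\mathsf N=\Omega_q\Bigl(\frac{L^2D_Y\Delta}{\varepsilon^3}+\frac{L\Delta}{K\varepsilon^2}\Bigl(\frac{LD_Y\sigma}{\varepsilon^2}\Bigr)^{q/(q-1)}\Bigr).$$
This order is attained whenever $\log^2(2+LD_Y^2/\Delta)\le L\Delta/\varepsilon^2$.

(ii) If $b\ge C\varepsilon^2/(LD_Y)$, no dimension-independent number of rounds suffices.

The hard objectives are $\delta/(16r^2)$-strongly concave. Taking $D_Y=c\,\varepsilon/\sqrt{L\mu}$ therefore turns each lower bound into one for $\mu$-strongly concave problems, provided that $\kappa=L/\mu$ exceeds a universal constant. For example, (i) becomes
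$$\Omega_q\Bigl(L\Delta\varepsilon^{-2}\bigl[\sqrt\kappa+K^{-1}(\sqrt\kappa\,\sigma/\varepsilon)^{q/(q-1)}\bigr]\Bigr).$$

## 5 Same-sample oracles

The embedding of Section 4 increases the dimension and does not preserve smoothness of the noise. We now give one that avoids both effects, for a smaller class of convex problems.

Use the parameters (3.2) and fix an access rule. Let $V\ni0$ be a compact convex subset of the ball of radius $r$ in $\mathbb R^d$. A class $\mathcal C$ of random functions on $V$ is *flat* if each mean $f$ is convex and $\ell$-smooth, with $f(0)=0$ and $\|\nabla f\|\le4\delta/r$.

### 5.1 Construction and lower bound

In normalized units, write $y=(v,s)$ and take
$$Z=Y:=V\times\{s\in\mathbb R^m:\|s\|\le R\}.$$
By the cap bound, greedy selection gives at least $e^{m/8}$ unit vectors in $\mathbb R^m$ with pairwise distances greater than one. Form $T$ disjoint groups of $\lfloor e^{m/8}/T\rfloor$ such vectors. The address $U_i$ is a uniform element of group $i$.

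Put $\omega_i(s):=\omega(s/R-U_i)$. These bumps have disjoint supports. For a universal constant $B'$, define
$$E_i(v,s):=\frac{\|v\|^2}{4R^2}+\sum_{l=1}^T\omega_l(s)f_l(v)+B'\|s/R-U_i\|^2 .\tag{5.1}$$
Let $F$ be the relay. With independent $\xi_1,\dots,\xi_T$, its sample function is
$$F(x,y;\xi):=F(x,y)-\sum_{l=1}^T\omega_l(s)\bigl(f_l(v;\xi_l)-f_l(v)\bigr).\tag{5.2}$$

**Lemma 5.1 (Properties of the embedding).** The functions (5.1) are $1/(4R^2)$-strongly convex and form an $A$-cluster with universal $A$. With $v_i(y):=v$, the embedding is sequential under every access rule.

Appendix D contains the proof.

**Theorem 5.2 (Direct sum for same-sample oracles).** Assume (1.1). Let $\mathcal C$ be a flat class on $V$, and let the integers $N$ and $m$ satisfy
$$N\le c\,\frac{L\Delta}{\varepsilon^2}\bigl(\mathsf H(\mathcal C)-1\bigr),\qquad m\ge C\log\Bigl(2+NK+\frac{L\Delta}{\varepsilon^2}\Bigr).$$
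Consider any randomized algorithm that uses $N$ rounds under the same access rule. It has $\mathbb ES_{\rm OS}(\widehat x)>\varepsilon$ on some $L/2$-smooth $F\in\mathcal F(L,\Delta,D_Y)$ with samples of the form (5.2). The dual domain is the product of $V$ and an $m$-dimensional ball, and the primal dimension is $Tm$.

**Proof.** In the original units, the dual radius is at most $\sqrt2\,r\le D_Y$. Lemmas 3.2 and 5.1 give the other class conditions. The assumptions on $N$ and $m$ imply those of Lemma 3.4, so (3.3) applies. ∎

### 5.2 Variance-reduced and zeroth-order methods

For a random vector $\zeta$, write $\|\zeta\|_{L^q}:=(\mathbb E\|\zeta\|^q)^{1/q}$.

**Corollary 5.3.** Assume (1.1). The following lower bounds on rounds hold for all randomized algorithms on $\mathcal F(L,\Delta,D_Y)$.

(i) **Variance reduction.** Let $1<q\le2$, $\bar L\ge L$ and $\sigma\le\bar LD_Y$. Suppose that the samples satisfy
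$$\|\nabla F(z;\xi)-\nabla F(z)\|_{L^q}\le\sigma,\qquad \|\nabla F(z;\xi)-\nabla F(z';\xi)\|_{L^q}\le\bar L\|z-z'\|.$$
With sample gradients, exact values and any fixed $K$, the number of rounds is
$$\Omega_q\Bigl(\frac{L^2D_Y\Delta}{\varepsilon^3}+\frac{L\Delta}{\varepsilon^2}\Bigl(\frac{LD_Y\sigma}{\varepsilon^2}\Bigr)^{q/(q-1)}\Bigr).$$

(ii) **Same-sample values.** Suppose that only sample values are returned and that the sample gradients have variance at most $\sigma^2$. In dual dimension $p$, the number of rounds is $\Omega\bigl(pK^{-1}L^3D_Y^2\Delta\sigma^2\varepsilon^{-6}\bigr)$.

(iii) **One noisy value.** Suppose that $K=1$ and that only a value is returned, with Gaussian noise of variance at most $\sigma_0^2$. In dual dimension $p$, the number of rounds is $\Omega\bigl(p^2L^3\Delta\sigma_0^2\varepsilon^{-6}\bigr)$.

Parts (ii) and (iii) require $p\ge C\log\bigl(2+K+L(\Delta+\sigma D_Y+\sigma_0)/\varepsilon^2\bigr)$, with the unused noise parameter set to zero.

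Appendix E contains the proof. For $q=2$, part (i) is the NC–C bound of [1] without the zero-respecting restriction.

## 6 Conclusion

Under any additive noise model, NC–C optimization is at least as hard as $\Omega(L\Delta\varepsilon^{-2})$ successive convex problems at accuracy of order $\varepsilon^2/L$. With an inactive dual constraint and primal proximal steps, it is no harder apart from a start-up cost. The $\varepsilon^{-3}$ and $\varepsilon^{-6}$ barriers are instances of this fact.

Three questions remain open here. The converse has not been proved with noisy primal gradients or without proximal steps. Theorem 5.2 covers only flat classes, so it does not recover the accelerated finite-sum bounds. Finally, we have not proved upper bounds that match the zeroth-order results.

## Appendix A. Proof of Lemma 3.2

**Weight estimates.** We adapt [1, Appendix A] to vector blocks. Put $P_i:=\prod_{l\le i}g_l$, with $P_0:=1$. Then $W_i=P_{i-1}-P_i\ge0$ and $\sum_iW_i\le1$.

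Let $C_\omega$ bound $\|\nabla^2\omega\|$. Since $g_i$ and $1-g_i$ are nonnegative and $C_\omega$-smooth,
$$\|\nabla g_i\|^2\le2C_\omega\min\{g_i,1-g_i\}\le4C_\omega\,g_i(1-g_i).$$

Fix $a\in[-1,1]^T$ and let $\rho:=\sum_ia_iW_i$. This function is affine in each $g_i$. We have $\partial\rho/\partial g_j=P_{j-1}b_j$, where
$$b_j:=-a_j+\sum_{i>j}a_i(1-g_i)\prod_{j<l<i}g_l,\qquad |b_j|\le2 .$$
Hence $\|\nabla_{x_j}\rho\|^2\le16C_\omega W_j$, and the diagonal blocks of $\nabla^2\rho$ have norm at most $2C_\omega$. For $i<j$, block $(i,j)$ has norm at most
$$2\Bigl(\prod_{l<j,\ l\ne i}g_l\Bigr)\|\nabla g_i\|\,\|\nabla g_j\|\le8C_\omega\sqrt{W_iW_j}.$$
The Cauchy–Schwarz inequality now gives
$$\|\nabla\rho\|\le4\sqrt{C_\omega},\qquad \|\nabla^2\rho\|\le10C_\omega .\tag{A.1}$$
In particular, $\sum_i|W_i(x)-W_i(x')|\le4\sqrt{C_\omega}\,\|x-x'\|$. These estimates remain valid if some gates $g_i$ are replaced by zero.

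**(i)** On the convex set $\{E_i\le E_i^*+\frac12\}$, the gradient $\nabla\Gamma_i=\vartheta'(E_i-E_i^*)\nabla E_i$ is bounded by $A/2$ and is $(A^2+A/2)$-Lipschitz. It vanishes where $E_i\ge E_i^*+\frac12$. Both bounds therefore hold on all of $Z$.

Let $B_i(z)$ be the bracket in (3.1), where $z=(x,y)$. Its value, its gradient and its smoothness constant are bounded in terms of $A$. The difference between the gradients of $\sum_iW_iB_i$ at $z$ and at $z'$ is
$$\sum_iB_i(z)\bigl(\nabla W_i(x)-\nabla W_i(x')\bigr)+\sum_i\bigl(B_i(z)-B_i(z')\bigr)\nabla W_i(x')$$
$$+\sum_i\bigl(W_i(x)-W_i(x')\bigr)\nabla B_i(z)+\sum_iW_i(x')\bigl(\nabla B_i(z)-\nabla B_i(z')\bigr).$$
By (A.1), each sum has norm $O_A(\|z-z'\|)$. Likewise, $\|\nabla_x\sum_iW_iB_i\|\le C_0$ for some $C_0$ that depends only on $A$. Set
$$\Lambda:=32(C_0+1),\qquad \tau:=1/(48\Lambda).$$
Since $\|\nabla\chi_i\|\le\sqrt2$ and $\|\nabla^2\chi_i\|\le1/\tau$, the separable sum $\sum_i\psi_i$ is $O(1/\tau)$-smooth. This proves smoothness.

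For concavity, write
$$\Lambda\sum_i\psi_i-F=P_TE_1+\sum_iW_i\bigl[E_i+k_i\vartheta(E_i-E_i^*)\bigr].\tag{A.2}$$
We have $k_i\in[\frac12,\frac32]$. So $t\mapsto t+k_i\vartheta(t)$ is convex on $[0,\infty)$, with derivative in $[\frac14,1]$. Each bracket in (A.2) is thus $E_i/4$ plus a convex nondecreasing function of $E_i$. The weights in (A.2) sum to one, which proves both concavity claims.

**(ii)** The function $F-\Lambda\sum_i\psi_i+E_1$ is bounded in absolute value by $A+1$. Moreover, $\psi_i(0)=0$ and $\psi_i\ge\frac12\|x_i\|^2-\|x_i\|\ge-\frac12$. The gap is therefore at most $\Lambda T/2+2(A+1)$.

**(iii)** Put $\alpha_i:=\langle w_i,x_i\rangle$. The component of $\nabla\psi_i$ along $w_i$ is $\alpha_i-S(\chi_i/\tau)$. Its orthogonal component is $x_i^\perp$ multiplied by a number that is at least one.

The hypothesis gives $\|\nabla\psi_i\|\le(C_0+\tau)/\Lambda\le1/32$, and so $\|x_i^\perp\|\le1/32$. There are two cases.

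- If $\chi_i\ge\tau$, then $|\alpha_i-1|\le1/32$. Hence $\|x_i-w_i\|\le1/16$.
- If $\chi_i<\tau$, then $-1/32\le\alpha_i\le2\tau+1/32$. Hence $\|x_i\|\le1/8$.

Suppose the second case occurs, and let $j$ be the first index for which it does. Near $x$ we have $W_j=1$, all other weights vanish, and $k_j=1+\langle w_j,x_j\rangle$. By (A.2), $y$ minimizes $E_j$. Therefore $\Gamma_j(y)=1/8$ and
$$\nabla_{x_j}F=\Lambda\nabla\psi_j-w_j/8 .$$
The orthogonal component gives $\|x_j^\perp\|\le\tau$. Together with $\chi_j<\tau$, this gives $\alpha_j<3\tau$. The component along $w_j$ is then at most $3\Lambda\tau-1/8=-1/16$, which contradicts $\|\nabla_xF\|\le\tau$.

**(iv)** The closed sets $\{\chi_i\ge0\}$ and $\{\|x_i-w_i\|\le\frac12\}$ both lie in $\operatorname{Cone}(w_i)$. ∎

## Appendix B. Proof of Lemma 4.1

**(i)** Each instance satisfies $\|\nabla f_i\|^2\le2(f_i+4)$. In particular, $\|\nabla f_i(0)\|\le3$ and
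$$f_i(v)<\tfrac12\qquad\text{whenever }\|v\|\le\tfrac18.\tag{B.1}$$
On $\{f_i\le\frac32\}$ we have $\|\nabla f_i\|^2\le11$, and elsewhere $\theta(f_i-\frac12)=f_i-1$. So $\theta(f_i-\frac12)$ is convex and $C_1$-smooth, with $C_1:=1+11\|S'\|_\infty$.

By separability, $E_i^0$ is convex and $C_1$-smooth. Also,
$$-4\le E_i^0\le3\|y\|+\tfrac{C_1}2\|y\|^2,\qquad |E_i^0-E_1^0|\le5 .$$
The last bound holds because $t-\theta(t-\frac12)\in[-4,1]$ for $t\ge-4$.

Take $B:=2C_1+6$ and let $\bar E_i:=E_i-\|y\|^2/(4R^2)$. This is a convex nondecreasing function of the pair $(E_i^0,Q)$, and it is $1$-Lipschitz in $E_i^0$. Hence $\bar E_i$ is convex and $|E_i-E_1|\le5$. The properties of $\theta$ give
$$\bar E_i\ge E_i^0,\qquad \bar E_i=E_i^0\ \text{ if }\|y\|\le R,\qquad \bar E_i=Q+\tfrac12BR^2\ \text{ if }\|y\|\ge2R.\tag{B.2}$$
Indeed, $E_i^0-Q\ge BR^2$ when $\|y\|\le R$, and $Q\ge B\|y\|^2/4\ge E_i^0$ when $\|y\|\ge2R$.

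On the ball of radius $2R$ we have $\|\nabla E_i^0-\nabla Q\|\le CR$. It follows that $E_i$ is $C$-smooth on all of $Z$.

A $C$-smooth function $h$ on a Euclidean space satisfies $\|\nabla h\|^2\le2C(h-\inf h)$. Applying this to $E_i$ and to $E_i-E_1$ gives the remaining cluster conditions.

The minimizer $\tilde v$ of $f_i+\|\cdot\|^2/(4R^2)$ has norm at most $R$. By (B.2), $E_i$ is minimized by taking $y_i=U_i\tilde v$ and all other blocks zero. Thus $E_i^*$ depends only on $f_i$, and
$$E_i^*\le\min\{0,\ f_i^*+\tfrac14\}.\tag{B.3}$$
For $\|y\|\ge2R$, all the $E_i$ equal one radially increasing function that is at least one, and all the $\Gamma_i$ vanish. Maximizers of $F(x,\cdot)$ therefore have norm at most $2R$.

**(ii)** We have $\partial E_i/\partial t_l\in[0,1]$. By (A.2), $\lambda_l\in[0,1]$. The noise is $-\lambda_JU_J\zeta$, placed in block $J$, and this is the image of $\zeta$ under a linear contraction.

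**(iii)** Let $Z_i:=\{y:\|y\|\le2R,\ \|v_i(y)\|\ge\frac18\}$. Markov's inequality gives $\Pr(y\in Z_i)\le256R^2d/d'$. This proves (a) for large $d'$.

The stage-$j$ objective is a function of $(x,\|y\|^2,t_1,\dots,t_j)$ that is determined by $w_{<j}$ and $E^*_{<j}$. In particular, it does not involve $f_j^*$. The exact value $t_j$ determines this objective as a function of $x$, and that function is $C_*$-smooth by Appendix A. So $t_j$ also determines the answer point of a proximal query.

If $\lambda_j\ne0$, then $J=j$, and the answer uses only the noisy gradient of $f_j$. If $\lambda_j=0$, the answer uses no gradient of $f_j$. This proves (b).

Now take a point that satisfies the condition in (c).

- By Lemma 3.2(iv), the primal substitutions change nothing near $x$, and $W_i=0$ there for $i>j$.
- By (B.2) and (B.3), $E_j\ge t_j>E_j^*+\frac12$. So $\Gamma_j$ vanishes nearby.
- If $\|y\|\le2R$, then (B.1) gives $t_i<\frac12$ for all $i>j$. If $\|y\|>2R$, no $t_i$ affects the value or the gradient.

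The two objectives therefore have the same value, gradient and multipliers $\lambda_i$ at the point, and so the same noise law. For a proximal query, the point also satisfies the first-order condition of the true problem. By strong convexity, it is the true proximal point. This proves (c). ∎

## Appendix C. Proof of Lemma 4.5

**Exact oracles.** We use the smoothed Nemirovski function [4, 18]. Put
$$k:=\bigl\lfloor\sqrt{\ell r^2/(480\delta)}\bigr\rfloor,\qquad a:=\frac{r}{20k^{3/2}},\qquad \gamma:=\frac{3\delta\sqrt k}{r},$$
so that $\gamma/\ell\le a/8$. For random orthonormal $u_1,\dots,u_k\in\mathbb R^d$, let
$$f_0(v):=\gamma\max\Bigl\{\max_{i\le k}\bigl(\langle u_i,v\rangle-ia\bigr),\ \|v\|-r\Bigr\},\qquad f_1(v):=\min_{v'}\Bigl\{f_0(v')+\frac\ell2\|v'-v\|^2\Bigr\}.$$
The function $f_1$ is convex and $\ell$-smooth, and $f_0-\gamma a/16\le f_1\le f_0$. It has the same minimum and minimizers as $f_0$, and these have norm below $r$.

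The point $-\frac r{2\sqrt k}\sum_iu_i$ and the bound $\max_i\langle u_i,v\rangle\ge-\|v\|/\sqrt k$ give $-3.15\delta\le f_1^*\le-1.5\delta$. Since $f_1(0)\le0$, we have $f_1-f_1(0)\in\mathcal C_d(\ell,r,\delta)$.

The value and gradient of $f_1$ at $v$ are determined by $f_0$ on the ball of radius $a/4$ around $v$. Suppose that
$$|\langle u_i,v\rangle|\le a\|v\|/(24r)\qquad\text{for all }i\ge t.\tag{C.1}$$
On that ball, the terms with $i>t$ are dominated by term $t$ if $\|v\|\le3r$, and by the norm term otherwise. The answer then depends only on $u_1,\dots,u_t$. Also $f_1(v)\ge-0.18\delta$, so $v$ is not a hit.

Consider the run in which round $t$ is answered using only $u_1,\dots,u_t$. Its round-$t$ queries depend on the frame only through $u_{<t}$. So (C.1) holds in every round $t\le k$, with probability tending to one as $d\to\infty$. On that event, this run is the true run. Hence $\mathsf H>k$.

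**Noise and bias.** We use the following fact. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and suppose that $J$ adaptive queries reveal only the numbers $\langle u,v\rangle$. By Gram–Schmidt and rotational invariance, the projection of $u$ onto the span of the queries has mean squared norm at most $J/d$. Consequently,
$$\Pr\bigl(\text{some query lies in }\operatorname{Cone}(u)\bigr)\le4J/d.\tag{C.2}$$

Take $f(v):=4\delta r^{-2}\|v-ru\|^2-4\delta$ and $\gamma:=8\delta/r$. Every hit lies in $\operatorname{Cone}(u)$. If $b\ge\gamma$, the oracle may omit the term $-\gamma u$ from the gradient, and (C.2) gives $\mathsf H=\infty$.

For unbiased noise, multiply that term by $\xi/\pi$, where $\xi\sim\operatorname{Bernoulli}(\pi)$ and
$$\pi:=\min\bigl\{1,(2\gamma^q/\sigma^q)^{1/(q-1)}\bigr\}.\tag{C.3}$$
The moment condition holds because $\mathbb E|\xi/\pi-1|^q\le2\pi^{1-q}$, and the noise vanishes if $\pi=1$.

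With probability at least $3/4$, all draws in the first $N:=\lfloor1/(4K\pi)\rfloor$ rounds are zero. By (C.2), for large $d$ a hit within $N+1$ rounds has probability below $1/2$. Thus $\mathsf H-1\ge1/(4K\pi)$.

**Upper bound.** We use accelerated stochastic approximation [19]. Let $A_k:=k(k+1)/2$ and $v_0=z_0=0$, and let $\Pi$ be the projection onto the ball of radius $r$. For $\eta\le1/(4\ell)$, iterate
$$\bar v_k=\frac{A_{k-1}v_{k-1}+kz_{k-1}}{A_k},\qquad z_k=\Pi(z_{k-1}-\eta k\hat g_k),\qquad v_k=\frac{A_{k-1}v_{k-1}+kz_k}{A_k}.$$
Here $\hat g_k$ is the average of $K$ gradient answers at $\bar v_k$. By the von Bahr–Esseen inequality in Hilbert space, its centered noise $\zeta_k$ has $q$th moment at most $\sigma_K^q:=2\sigma^qK^{1-q}$.

Write $s_k:=\|z_k-z_{k-1}\|\le2r$. Convexity, smoothness and the projection inequality give
$$A_k(f(v_k)-f^*)-A_{k-1}(f(v_{k-1})-f^*)\le\frac{\|z_{k-1}-v^*\|^2-\|z_k-v^*\|^2}{2\eta}+2rbk-k\langle\zeta_k,z_{k-1}-v^*\rangle+k\|\zeta_k\|s_k-\frac{s_k^2}{4\eta}.$$
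The inner product has mean zero. The sum of the last two terms is at most
$$\min\{\eta k^2\|\zeta_k\|^2,\ 2rk\|\zeta_k\|\}\le\eta^{q-1}(2r)^{2-q}k^q\|\zeta_k\|^q .$$
Sum over $k\le M$ and take $\eta=\min\{1/(4\ell),\,r/(\sigma_KM^{1+1/q})\}$. This yields
$$\mathbb Ef(v_M)-f^*\le C\ell r^2/M^2+C\sigma r(KM)^{1/q-1}+2rb .$$
The right side is at most $\delta/2$ for some $M$ of the stated order. By Markov's inequality, a final query at $v_M$ hits with probability at least $1/2$. ∎

## Appendix D. Proof of Lemma 5.1

In normalized units, $|f_l|\le4$ and $\|\nabla f_l\|\le4/R$. At most one bump is active at any point.

Consider a segment with direction $R(a,b)$. Almost everywhere on it, the second derivative of $\sum_l\omega_lf_l$ is at least $-C\|a\|\|b\|-C\|b\|^2$. The two quadratic terms in (5.1) contribute $\frac12\|a\|^2+2B'\|b\|^2$. For a large universal $B'\ge80$, the total is at least $\frac14(\|a\|^2+\|b\|^2)$. This proves strong convexity.

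Since $R\ge1$, the values, gradients and smoothness constants of the $E_i$ are bounded by a universal constant. So the $E_i$ form a cluster.

Let $\tilde v$ minimize $f_i+\|\cdot\|^2/(4R^2)$ over $V$. Then $(\tilde v,RU_i)$ is a local minimizer of $E_i$, and hence a global one. Thus $E_i^*$ depends only on $f_i$ and satisfies (B.3).

Suppose $E_i(v,s)\le E_i^*+\frac12$. Then $B'\|s/R-U_i\|^2\le\frac92$, so $\omega_i=1$ near $s$, and $f_i(v)\le f_i^*+\frac34$. It follows that $\Gamma_i$ depends only on $(f_i,U_i)$. It also follows that $\Gamma_i$ vanishes near every point at which $v$ does not hit $f_i$.

Let $Z_i:=\{(v,s):\|s/R-U_i\|\le\frac12\}$. A fixed point belongs to $Z_i$ for at most one value of $U_i$, which gives (a).

The differences $E_i-E_1$ contain no convex instance. In the stage-$j$ objective, $f_j$ therefore appears only through $-\omega_j(s)f_j(v)$. In its sample function, it appears only through $-\omega_j(s)f_j(v;\xi_j)$. This gives (b) under each access rule.

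At a point satisfying the condition in (c), the function $\Gamma_j$ and the bumps $\omega_i$ with $i>j$ vanish nearby. Together with Lemma 3.2(iv), this shows that the true and stage-$j$ functions agree near that point, for the mean and for every sample. This gives (c). ∎

## Appendix E. Proof of Corollary 5.3

We work in the original units and let $V$ be the ball of radius $r$.

Suppose that $f_l(v;\xi)-f_l(v)=\langle\zeta_l,v\rangle$ with $\|\zeta_l\|_{L^q}\le\sigma'$. At each point, at most one term of the noise in (5.2) is active. Its gradient has norm at most $C\|\zeta_l\|$, and its Hessian has norm at most $C\|\zeta_l\|/r$.

By Minkowski's inequality along segments, the gradient noise is bounded by $C\sigma'$ and is $C\sigma'/r$-Lipschitz, both in $L^q$. Choose $\sigma'=c\sigma$ with $c$ small. The noise is then at most $\sigma$. If $\sigma\le\bar LD_Y$, the sample gradients have Lipschitz constant at most $L/2+\bar L/2\le\bar L$ in $L^q$.

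**(i)** Let $\gamma:=2\delta/r$ and $f(v;\xi):=-\gamma(\xi/\pi)\langle u,v\rangle$ for a unit vector $u$. Here $\xi\sim\operatorname{Bernoulli}(\pi)$, and $\pi$ is given by (C.3) with $\sigma'$ in place of $\sigma$. This class is flat, and every hit lies in $\operatorname{Cone}(u)$.

There is one draw per round, so the argument following (C.3) gives $\mathsf H(\mathcal C)-1\ge1/(4\pi)$ for large $d$. Theorem 5.2 gives the second term of the bound. Corollary 4.6 with an exact oracle gives the first. The larger of the two terms is at least half their sum.

**(ii) and (iii)** These are versions of the convex bounds in [20, 21]. Let $\gamma:=3\delta/r$ and draw $u\sim N(0,\gamma^2I/d)$.

- For (ii), take $f(v;\xi):=-\langle u+\xi,v\rangle$ with $\xi\sim N(0,\sigma'^2I/d)$, and put $\iota:=Kd/\sigma'^2$.
- For (iii), take $f(v;\xi):=-\langle u,v\rangle+\xi$ with $\xi\sim N(0,\sigma_0^2)$, and put $\iota:=r^2/\sigma_0^2$.

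After $t$ rounds, the posterior of $u$ is Gaussian, with some mean $\bar u_t$ and precision $d\gamma^{-2}I+J_t$. Here $J_t\succeq0$ and $\operatorname{tr}J_t\le t\iota$. The posterior covariance therefore has trace at least $\gamma^2-\gamma^4t\iota/d^2$, which gives $\mathbb E\|\bar u_t\|^2\le\gamma^4t\iota/d^2$.

Set $N:=\lfloor d^2/(288\gamma^2\iota)\rfloor$. By Doob's inequality, $\max_{t\le N}\|\bar u_t\|<\gamma/6$ with probability at least $7/8$. A query $v$ in round $t+1$ has $\langle u-\bar u_t,v\rangle\ge\gamma r/6$ with probability at most $e^{-d/72}$.

Suppose $d\ge C\log(2+NK)$. Then, with probability at least $3/4$, every query in the first $N+1$ rounds has $\langle u,v\rangle<\gamma r/3=\delta$. Also $2\delta/r\le\|u\|\le4\delta/r$ with probability at least $7/8$.

The instances in this shell form a flat class $\mathcal C$, and a hit on one of them requires $\langle u,v\rangle\ge\delta$. Conditional on the shell, the probability of a hit is at most $2/7$. Hence $\mathsf H(\mathcal C)-1\ge d^2/(288\gamma^2\iota)$.

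Finally, apply Theorem 5.2 with the smallest admissible $m$ and with $d=p-m$. The condition on $p$ gives $d\ge p/2$ and the required lower bound on $d$. Substituting (3.2) gives both claims. ∎
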